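# The Memory Cost of Anytime Marginal MAP Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether anytime marginal MAP inference can converge at a polynomial rate without filling memory. We give polynomial-time reductions in both directions between approximate marginal MAP, with messages of $D\ge3$ entries, and satisfiability of formulas of small width. It follows that chains of three-state latent variables have no fully polynomial-time approximation scheme with polynomial memory, unless the Slice-wise Polynomial Space Conjecture fails. Polynomial memory does suffice to reach relative error $\varepsilon$ on inputs of size $n$ in time $(n/\varepsilon)^{O(D\log n)}$. Under a conjecture of Allender et al., the factor $\log n$ is necessary on clique trees for every fixed $D\ge 3$.

## 1. Introduction

The marginal maximum a posteriori (MAP) problem asks for a most probable assignment to the decision variables of a graphical model, with the latent variables summed out. It is NP-hard even when the treewidth and the number of states are bounded, but it then admits a fully polynomial-time approximation scheme (de Campos, 2011).

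Two kinds of anytime algorithm are relevant here. The depth-first search of Park & Darwiche (2003) needs only polynomial memory on such models, but has no polynomial convergence guarantee. The algorithm of Mauá & de Campos (2012) propagates sets of factors over a clique tree, and its authors remark that it is a fully polynomial-time scheme. It gains accuracy by enlarging the sets, so its memory grows as it runs. Can a better pruning rule, recomputation, or some other method have the advantages of both?

The known hardness proofs do not answer this. The one for binary variables (de Campos, 2011) starts from Partition, which is solvable in pseudo-polynomial time and polynomial memory (Lokshtanov & Nederlof, 2010). Bodlaender, Donselaar & Kwisthout (2022) give evidence that ordinary inference needs large memory, but in networks whose clique tables are themselves large. In our question the tables have constant size.

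The corresponding question for satisfiability is well studied. Dynamic programming on a formula of treewidth $p$ uses time and memory exponential in $p$. Alekhnovich & Razborov (2002) asked whether polynomial memory is enough for such a running time. Allender et al. (2014) and Pilipczuk & Wrochna (2018) made conjectures which imply that it is not.

In this paper, we show that the two questions are equivalent. A message with $D$ entries, in a problem solved to relative error $\varepsilon$, can carry about $\frac{D-2}{2}\log_2\frac1\varepsilon$ Boolean variables along a chain. These variables can be read, tested and overwritten any number of times with no further loss of precision. Together with a converse reduction, this gives three results.

- For fixed $D\ge3$, the best exponent of $1/\varepsilon$ in the memory of a fully polynomial-time scheme is $\Theta(D)$ times the corresponding exponent for satisfiability (Theorem 3).
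- With polynomial memory, time $(n/\varepsilon)^{O(D\log n)}$ is achievable. For fixed $D\ge3$, the factor $\log n$ can be reduced if and only if it can be reduced for satisfiability (Theorem 4).
- With $D$ as the parameter, approximation within a factor of two is XNLP-complete on paths and XALP-complete on trees (Theorem 5).

These theorems are unconditional. The lower bounds drawn from them assume the conjectures stated in Section 3. Some assumption is needed, since if P = NP the problem can be solved exactly in polynomial time.

## 2. Notation

We write $[q]=\{1,\dots,q\}$. The parent and the children of a node $i$ in a rooted tree are $pa(i)$ and $ch(i)$.

A *model* is given by a rooted clique tree with at most two children per node, and one factor $\phi_i$ for each node. The factor is listed as a full table of nonnegative rationals over the variables of the clique. The length of this description in bits is $n$. For an assignment $\mathbf d$ to the decision variables, $Z_{\mathbf d}$ is the sum of $\prod_i\phi_i$ over the latent variables, and $Z^*=\max_{\mathbf d}Z_{\mathbf d}$.

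The number $Z_{\mathbf d}$ can be computed in polynomial time by sending a *message* $\mu_i$ from each node to its parent. A message has one entry for each configuration of the variables shared by the two cliques. The *dimension* of the model is the largest number of entries in a message. A graphical model of treewidth $w$ with at most $z$ states per variable can be put in this form with dimension at most $z^{w+1}$.

We treat two *shapes* in parallel: *paths*, where every node has at most one child, and *trees*. Throughout,
$$b=2\ \text{ for paths},\qquad b=3\ \text{ for trees}.$$

A *scheme* is a deterministic algorithm that takes a model and a number $\varepsilon$, the reciprocal of a positive integer, and returns $\mathbf d$ with $(1+\varepsilon)Z_{\mathbf d}\ge Z^*$. It is *fully polynomial* if it runs in time $(n/\varepsilon)^{O(1)}$. It has *polynomial memory* if it uses $(n+\log(1/\varepsilon))^{O(1)}$ bits. Interrupting an anytime algorithm that has a convergence guarantee gives a scheme. Conversely, running a scheme with $\varepsilon=1/2,1/4,\dots$ gives an anytime algorithm.

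## 3. Formulas of Small Width

By a *formula* we mean a conjunction of clauses with one to three literals each, supplied with a tree decomposition. This is a rooted tree with a bag $\mathcal B_t$ of variables at each node $t$. The variables of each clause lie in a common bag, and the bags containing any one variable form a subtree. The total input size is $N$ and the largest bag has size $p$. The shape of the formula is that of its decomposition.

For each shape, let $s_{\rm SAT}$ be the infimum of all $s\ge 0$ such that some algorithm decides satisfiability in time $2^{O(p)}N^{O(1)}$ and memory $2^{sp}N^{O(1)}$. Dynamic programming gives $s_{\rm SAT}\le1$, and we know of no better bound.

Allender et al. (2014) showed that polynomial memory suffices for time $2^{O(p\log N)}$. They conjectured that the factor $\log N$ cannot be reduced without memory exponential in $p$. We use their conjecture in two precise forms.

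**(H1)** For trees, $s_{\rm SAT}>0$.

**(H2)** For trees, no algorithm with polynomial memory decides satisfiability in time $(2^pN)^{o(\log N)}$.

The class XNLP consists of the problems with parameter $k$ that a nondeterministic machine solves in time $f(k)N^{O(1)}$ and memory $f(k)\log N$, for some computable $f$. The class XALP also allows an auxiliary stack. List Coloring is XNLP-complete when parameterized by pathwidth (Bodlaender et al., 2021), and XALP-complete when parameterized by treewidth (Bodlaender et al., 2022). The third hypothesis is due to Pilipczuk & Wrochna (2018), and is known as the Slice-wise Polynomial Space Conjecture.

**(H3)** No XNLP-hard problem has a deterministic algorithm with time $N^{f(k)}$ and memory $f(k)N^{O(1)}$ for a computable $f$.

### 3.1. From Clauses to Equations

We first rewrite a formula as a system of linear equations, few of which need attention at any one time. Packing constraints into digits goes back to Karp (1972). Chains of equations that pass along blocks of bits appear in the integer programming lower bounds of Fomin et al. (2018).

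By duplicating bags, we may assume that each node has at most $b-1$ children, and that each clause is assigned to its own node, whose bag contains its variables. Fix $D\ge3$ and put
$$g=D-2,\qquad \ell=\lceil p/g\rceil .$$
Working down from the root, give each variable $y$ a *group* $a(y)\in[g]$ and a *position* $j(y)\in\{0,\dots,\ell-1\}$, so that variables in a common bag get different pairs. This is possible because $g\ell\ge p$.

Node $t$ owns a binary variable $X_{t,y}$ for each $y\in\mathcal B_t$. If $t$ has a clause, it also owns two binary slack variables $Y_t,Y'_t$, and we set
$$R_t=(\text{number of literals of the clause made true by the }X_{t,y})+Y_t+Y'_t-3 .$$
Otherwise $R_t=0$. The variable $X_{t,y}$ belongs to group $a(y)$, and the slack variables belong to group $g$.

For each node $t$ and each $a\in[g]$, equation $E(t,a)$ is
$$\sum_{c\in ch(t)}\ \sum_{\substack{y\in\mathcal B_c\cap\mathcal B_t\\ a(y)=a}} b^{\,j(y)}\,(X_{c,y}-X_{t,y})\;+\;\mathbf 1_{a=g}\,b^{\ell}R_t=0. \tag{1}$$

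**Lemma 1.** *The equations (1) have a common binary solution if and only if the formula is satisfiable.*

*Proof.* Given a satisfying assignment, copy it to every node. Each clause has between one and three true literals, so its slack variables can make $R_t=0$.

Conversely, take a solution. At most one variable of $\mathcal B_t$ has group $a$ and position $j$. So the coefficient of $b^j$ in (1), for $j<\ell$, is a sum of at most $b-1$ differences $X_{c,y}-X_{t,y}$ with the same $y$. Its absolute value is less than $b$. Reducing (1) modulo $b,b^2,\dots,b^\ell$ in turn shows that all these coefficients vanish, and hence $R_t=0$.

Two differences with the same $X_{t,y}$ cannot have opposite signs, so each difference is zero. Thus all copies of a variable agree, and $R_t=0$ shows that every clause has a true literal. □

Write each $-X_{t,y}$ in the double sum as $(1-X_{t,y})-1$, and move the terms $-1$ and $-3$, with their multipliers, to the right. Every equation $E$ then takes the form
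$$\sum_X c_{E,X}(X)=c_E, \tag{2}$$
where each $c_{E,X}$ maps $\{0,1\}$ to the nonnegative integers. The double sum contributes at most $2(b-1)\sum_{j<\ell}b^j<2b^\ell$ to the left side, and the clause contributes at most $5b^\ell$. Both sides of (2) therefore lie in $[0,W]$, where
$$W=7b^\ell .$$

## 4. Storing Equations in Messages

We now keep the partial sums of (2) in the entries of a message. Put
$$\alpha=\frac1{2D},\qquad \beta=\frac1{100D^2}.$$
The messages in this section are positive vectors $\mu$ indexed by $\{0\}\cup\mathcal Q$, where $\mathcal Q$ is a set of *registers*. Let $|\mu|$ be the sum of the entries. The *content* of register $E$ is $z_E=\mu(E)/|\mu|$, and the *potential* of the message is
$$\Phi(\mu)=|\mu|\prod_{E\in\mathcal Q}z_E^{-\beta}.$$
For $q\ge1$, define
$$h_q(z)=z^\beta(1-z)^{1+(q-1)\beta},\qquad \theta_q=\frac{\beta}{1+q\beta}.$$

We use four operations. In each, $q=|\mathcal Q|$ is the number of registers beforehand.

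- **Open** a new register $E$. Multiply the old entries by $1-\alpha$ and add an entry $\alpha|\mu|$ for $E$. Then multiply the whole vector by $(\alpha(1-\alpha)^q)^\beta$.
- **Scale** $E$ by $\lambda\in(0,1]$. Move the amount $(1-\lambda)\mu(E)$ from entry $E$ to entry $0$. Then multiply the whole vector by $\lambda^\beta$.
- **Join** messages $\mu$ and $\nu$ that have the same registers. Entry $E$ of the result is $\mu(E)\nu(E)$ for each $E\in\mathcal Q$. Entry $0$ is the sum of all remaining products $\mu(x)\nu(x')$.
- **Close** $E$. Delete entry $E$ and divide the vector by $h_q(\theta_q)$.

Each operation is linear or bilinear with nonnegative coefficients, and preserves positivity. It is therefore the message computation of a factor that links latent variables for its inputs to a latent variable for its output.

The next lemma says that closing a register tests whether its content is $\theta_q$.

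**Lemma 2.** *Opening and scaling preserve $\Phi$, and a join multiplies the two potentials. Closing a register with content $z=\theta_qe^y$ divides the other contents by $1-z$, and multiplies $\Phi$ by $h_q(z)/h_q(\theta_q)$. This ratio is always at most $1$, and is at most $\exp(-\beta y^2/3)$ if $|y|\le1$.*

*Proof.* Opening multiplies the product of the contents by $\alpha(1-\alpha)^q$, and scaling multiplies it by $\lambda$. In both cases $|\mu|$ is multiplied by the $\beta$-th power of the same number. A join multiplies the totals and multiplies the contents of corresponding registers.

Deleting entry $E$ multiplies $|\mu|$ by $1-z$, divides the other $q-1$ contents by $1-z$, and removes the term $z^{-\beta}$ from $\Phi$. The combined effect on $\Phi$ is the factor $h_q(z)$.

Let $\gamma=1+(q-1)\beta$, so that $\gamma\theta_q/(1-\theta_q)=\beta$. Since $\ln x\le x-1$,
$$\ln\frac{h_q(z)}{h_q(\theta_q)}=\beta y+\gamma\ln\frac{1-z}{1-\theta_q}\le\beta y+\gamma\,\frac{\theta_q-z}{1-\theta_q}=-\beta\,(e^y-1-y).$$
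The last expression is never positive. For $|y|\le1$ we have $e^y-1-y\ge y^2/2+y^3/6\ge y^2/3$. □

**Example 1.** *Open one register, let the decision variables scale it, and close it. The value obtained is proportional to $z^\beta(1-z)$, so maximizing it tests one linear equation. With $\beta=1$, this is the reduction from Partition of de Campos (2011). What Lemma 2 adds is that a successful test changes the other registers only by a known factor. The tested entry can then be reused, and later choices cannot recover the loss from a failed test.*

Repeated use of the entries gives the main construction.

**Theorem 1.** *Given a formula and an integer $D\ge3$, let*
$$\varepsilon=\frac{1}{29400\,D^2\,b^{\,2\lceil p/(D-2)\rceil}}.$$
*In time polynomial in $N$ and $D$ one can build a model of the same shape such that $Z^*\ge1$ if the formula is satisfiable, and $Z^*<1/(1+\varepsilon)$ otherwise. The model has treewidth at most two and dimension at most $D$. Its decision variables are binary and its latent variables have at most $D$ states.*

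*Proof.* The decision variables are those of Section 3.1, and the registers are named after the equations. Note that $\varepsilon=\beta/(6W^2)$.

*The model.* Process the nodes $t$ of the decomposition from the leaves upwards.

1. If $t$ is a leaf, start from the message $(1)$ with no registers, and open $E(t,1),\dots,E(t,g)$. If $t$ has one child, take that child's output. If it has two, join their outputs. In every case the registers are now $E(t,1),\dots,E(t,g)$.
2. For $a=1,\dots,g$:
   - (i) Unless $t$ is the root, open $E(pa(t),a)$.
   - (ii) For each decision variable $X$ of group $a$ owned by $t$, add one factor depending on $X$. It scales register $E$ by $\exp(-c_{E,X}(X)/W)$, for every equation $E$ in which $X$ occurs.
   - (iii) Scale $E=E(t,a)$ by a constant $\lambda_E$, specified below, and close it.

A variable treated in step (ii) occurs only in $E(t,a)$, $E(t,g)$ and $E(pa(t),a)$, and these registers are open at that moment. Every variable of an equation is treated before its register is closed.

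There are never more than $g+1=D-1$ registers, so messages have at most $D$ entries. Each factor involves at most three variables, and each decision variable occurs in one factor. The factors thus form a clique tree of the required shape, width and dimension. The last message has no registers, so its single entry $Z_{\mathbf d}$ equals its potential.

*The constants.* Attach to each register of each message a *nominal content* $\zeta$, independent of $\mathbf d$, by these rules:

- it equals $\alpha$ when the register is opened;
- it is multiplied by $1-\alpha$ when another register is opened;
- it is divided by $1-\theta_q$ when another register is closed in a message with $q$ registers;
- at a join, the two nominal contents are multiplied;
- scaling leaves it unchanged.

Let $\zeta_E$ be the nominal content of $E$ when it reaches step (iii), and let $q$ be the number of registers at that moment. The register was opened at most twice, once in each child. It has since met at most $3g$ other openings. Since $(1-\alpha)^D\ge1/2$,
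$$\zeta_E\ge\alpha^2(1-\alpha)^{3g}\ge\frac1{32D^2}.$$
Set
$$\lambda_E=\theta_q\exp(c_E/W)/\zeta_E .$$
As $\theta_q\le\beta$, we have $0<\lambda_E\le32e/100<0.9$, so this is a valid scaling.

*The value of an assignment.* Fix $\mathbf d$, and order the operations so that each follows those that produce its inputs. We claim that, as long as every equation closed so far is satisfied, each register that has not yet entered step (iii) has content
$$z_E=\zeta\exp(-S_E/W).$$
Here $\zeta$ is its current nominal content, and $S_E$ is the part of the left side of (2) treated in computing the message.

Openings, joins and step (ii) preserve the claim by definition. In step (iii), $S_E$ is the whole left side, and the content just before closing is
$$z_E=\theta_q\exp\big((c_E-S_E)/W\big). \tag{3}$$
If $E$ is satisfied, this equals $\theta_q$. The other contents are then divided by $1-\theta_q$, as are their nominal contents. This proves the claim.

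The initial messages have potential $1$. By Lemma 2, $Z_{\mathbf d}$ is the product of the ratios $h_q(z_E)/h_q(\theta_q)$ over all closings. If $\mathbf d$ satisfies every equation, then $Z_{\mathbf d}=1$.

Otherwise (3) holds at the first violated equation, with $1\le|c_E-S_E|\le W$. That ratio is at most $\exp(-\beta/(3W^2))=e^{-2\varepsilon}$. All other ratios are at most $1$, whatever the later contents are. Hence $Z_{\mathbf d}\le e^{-2\varepsilon}$.

*Rational entries.* Let $m$ be the number of factors. Every nonzero entry is an explicit expression in rationals, exponentials and logarithms, with value between $(DW)^{-O(1)}$ and $(DW)^{O(1)}$. For the entries containing a term $1-\lambda$, this uses that $\lambda$ is either $1$ or at most $\max\{0.9,e^{-1/W}\}$. So in polynomial time we can round each nonzero entry up to a rational with $O(\log(mDW))$ bits, by a factor of at most $e^{\varepsilon/m}$.

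All entries are nonnegative, so each $Z_{\mathbf d}$ is multiplied by a number in $[1,e^\varepsilon]$. By Lemma 1, $Z^*\ge1$ for a satisfiable formula, and $Z^*\le e^{-\varepsilon}<1/(1+\varepsilon)$ for an unsatisfiable one. □

The essential point is that $\varepsilon$ depends on the width of the formula and not on its length.

**Example 2.** *For $D=3$ and a path decomposition, the model is a chain of latent variables with at most three states, whose transitions are controlled by binary decisions. One register holds the variables shared with the previous bag. The decisions spell out the current bag, checking it against that register and writing it into a second one. The first register is then closed, and the two exchange roles. Chains controlled by decisions are also the structure of the knapsack benchmarks of Mauá & de Campos (2012).*

## 5. Storing Messages in Formulas

For the converse we use a standard fact: a computation with little memory has a Cook–Levin formula of small width (see Allender et al., 2014). We apply it to message passing in floating-point arithmetic.

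**Theorem 2.** *There is an absolute constant $c$ with the following property. Given a model of dimension at most $D$ and a number $\varepsilon$, an assignment with $(1+\varepsilon)Z_{\mathbf d}\ge Z^*$ can be found in time polynomial in $n$ and $\log(1/\varepsilon)$, using satisfiability queries. The queried formulas have the shape of the model and bags of size at most*
$$(bD+c)\big(\log_2(1/\varepsilon)+O(\log n)\big).$$

*Proof.* Each decision variable is eliminated at exactly one node. An assignment is thus a collection of independent choices $\mathbf d_i$, one per node, each described by $O(\log n)$ bits.

Node $i$ computes its message by a fixed sequence of instructions. It starts with $\mu_i=0$ and executes one instruction for each configuration $\mathbf x$ of its clique. If $\mathbf x$ agrees with $\mathbf d_i$, the instruction adds $\phi_i(\mathbf x)\prod_{j\in ch(i)}\mu_j(\mathbf x)$ to the matching entry of $\mu_i$. The root obtains $Z_{\mathbf d}$.

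Run these instructions in floating point, rounding each table entry and each arithmetic result upwards with relative error at most $\varepsilon/(8n)$. Call the outcome $\tilde Z_{\mathbf d}$. At each node, a term of $Z_{\mathbf d}$ meets at most three roundings, plus one for each table entry. This makes at most $4n$ roundings in all. Nothing is subtracted, so
$$Z_{\mathbf d}\le\tilde Z_{\mathbf d}\le e^{\varepsilon/2}Z_{\mathbf d}\le(1+\varepsilon)Z_{\mathbf d}. \tag{4}$$
All nonzero values lie between $2^{-O(n)}$ and $2^{O(n)}$. Hence words of $B=\log_2(1/\varepsilon)+O(\log n)$ bits suffice.

For a floating-point threshold $\tau$, we build a formula stating that valid choices $\mathbf d_i$ give $\tilde Z_{\mathbf d}\ge\tau$. An instruction touches a constant number of words, including its hard-wired constants. A Turing machine executes it in memory $O(B)$ and time $B^{O(1)}$. Its computation table, written with clauses of length at most three, has a path decomposition with bags of size $O(B)$, each covering two consecutive rows. The same holds for the validity checks and the final comparison.

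To each bag of node $i$, add the bits of $\mathbf d_i$, of the children's messages and of the current version of $\mu_i$. These are at most $bD+1$ words. Concatenate the paths for the instructions of node $i$, and attach the last bag of each child to the first bag of $i$. Every variable occupies a connected set of bags, so this is a decomposition of the required shape and size.

Binary search over $\tau$ finds $\max_{\mathbf d}\tilde Z_{\mathbf d}$ with $O(B)$ queries. Fixing the bits of the choices one at a time, by unit clauses, finds a maximizer $\mathbf d$. By (4), $(1+\varepsilon)Z_{\mathbf d}\ge\tilde Z_{\mathbf d}\ge Z^*$. □

Like the algorithm of Mauá & de Campos (2012), this procedure returns an upper bound on $Z^*$, namely $\tilde Z_{\mathbf d}$, together with a feasible solution.

## 6. Anytime Inference

Both reductions run in time polynomial in the length of their input, so they transfer time and memory bounds simultaneously. We first ask how much memory a polynomial convergence rate requires.

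Fix a shape and a number $D$. Let $s_{\rm MAP}(D)$ be the infimum of all $s\ge0$ such that models of that shape and dimension at most $D$ have a fully polynomial scheme with memory $n^{O(1)}\varepsilon^{-s}$.

**Theorem 3.** *For either shape and every $D\ge3$,*
$$\frac{D-2}{2\log_2b}\;s_{\rm SAT}\ \le\ s_{\rm MAP}(D)\ \le\ (bD+c)\,s_{\rm SAT}.$$
*In particular, under (H1), $s_{\rm MAP}(D)$ is positive and of order $D$ for trees.*

*Proof.* Take a fully polynomial scheme with memory exponent $s$, and run it on the model of Theorem 1. The formula is satisfiable exactly when the returned assignment has $Z_{\mathbf d}\ge1/(1+\varepsilon)$, which can be checked in polynomial time. For fixed $D$ we have $n=N^{O(1)}$ and $1/\varepsilon=O(b^{2p/(D-2)})$. The time is therefore $2^{O(p)}N^{O(1)}$ and the memory is $b^{2sp/(D-2)}N^{O(1)}$. This proves the first inequality.

For the second, answer the queries of Theorem 2 with a satisfiability algorithm of memory exponent $s$, reusing memory between queries. Each query has $2^p\le n^{O(D)}\varepsilon^{-(bD+c)}$. The resulting scheme is fully polynomial. Its memory is $\varepsilon^{-(bD+c)s}$ times a polynomial in $n$ and $\log(1/\varepsilon)$, and the logarithms do not affect the infimum. □

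Suppose that dynamic programming is optimal in memory on paths, that is, $s_{\rm SAT}=1$. Theorem 3 then gives $s_{\rm MAP}(D)\ge(D-2)/2$, which is close to what sets of factors need.

Indeed, for fixed $D$, every finite set in $\mathbb R^D$ has a subset of size $O(\eta^{-(D-1)/2})$ that retains a fraction $1-\eta$ of its width in every direction (Agarwal et al., 2004; Chan, 2006). Apply this to each propagated set together with the origin, taking $\eta=\varepsilon/(2n)$. The final value is a nonnegative linear function of each message, so each node loses a factor of at most $1-\eta$. Thus $O((n/\varepsilon)^{(D-1)/2})$ factors per node suffice. The two exponents of $1/\varepsilon$ differ by $1/2$.

We next ask how fast an algorithm can converge with polynomial memory.

**Theorem 4.** *There is a scheme with polynomial memory that runs in time $(n/\varepsilon)^{O(D\log n)}$ on models of dimension $D$. Moreover, for either shape and any fixed $D\ge3$:*

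*(a) Models of dimension at most $D$ have a fully polynomial scheme with polynomial memory if and only if satisfiability is decidable with polynomial memory in time $2^{O(p)}N^{O(1)}$.*

*(b) They have a scheme with polynomial memory and time $(n/\varepsilon)^{o(\log n)}$ if and only if satisfiability is decidable with polynomial memory in time $(2^pN)^{o(\log N)}$.*

*Proof.* Let $f\ge1$ be nondecreasing. By Theorem 1, a scheme with polynomial memory and time $(n/\varepsilon)^{f(n)}$ decides satisfiability with polynomial memory in time $(2^pN)^{O(f(N^{O(1)}))}$.

Conversely, suppose that satisfiability is decidable with polynomial memory in time $(2^pN)^{f(N)}$. If $\varepsilon<2^{-n}$, enumerate the at most $2^n$ assignments, which takes time $n^{O(1)}/\varepsilon$. Otherwise the queries of Theorem 2 have $N=n^{O(1)}$ and $2^pN=(n/\varepsilon)^{O(D)}$. We obtain a scheme with polynomial memory and time $(n/\varepsilon)^{O(Df(n^{O(1)}))}$.

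Constant $f$ gives (a). Taking $f(x)=o(\log x)$ gives (b), since replacing such an $f$ by its running maximum keeps it $o(\log x)$.

For the first assertion, take $f(x)=O(\log x)$, which is achieved by the recursion of Allender et al. (2014). Choose a bag whose removal leaves components with at most half the nodes each. For each assignment to this bag, solve the components one after another. The recursion has depth $O(\log N)$, so it uses time $2^{O(p\log N)}$ and polynomial memory. □

Under (H2), the best running time with polynomial memory on trees of fixed dimension $D\ge3$ therefore has an exponent that grows like $\log n$. With unrestricted memory, the exponent is a constant.

### 6.1. Constant Accuracy

So far $D$ was fixed and $\varepsilon$ was small. The same obstacle appears at constant accuracy when $D$ is the parameter. Let Gap-MAP be the promise problem of distinguishing $Z^*\ge1$ from $Z^*<1/2$.

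**Theorem 5.** *Parameterized by the dimension, Gap-MAP is XNLP-complete on paths and XALP-complete on trees, under fixed-parameter tractable reductions. Hardness holds at treewidth two with binary decision variables.*

*Proof.* For membership, guess the choices $\mathbf d_i$ one node at a time, and run the floating-point computation of Theorem 2 with $\varepsilon=1$. Accept if $\tilde Z_{\mathbf d}\ge1$. This is correct by (4). It uses $O(D\log n)$ bits, since a table entry can be rounded from the lengths and leading bits of its numerator and denominator. On a tree, the message of the first child waits on the stack while the second child is processed.

For hardness, take a List Coloring instance of size $M$ with a decomposition of width $k$. Encode the color of each vertex by $L=\lceil\log_2M\rceil$ bits. Use one clause to forbid each code outside the list of a vertex, and one clause to forbid each common color on the ends of an edge.

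Split each of these clauses into clauses of length at most three, using at most $2L$ fresh variables. Place the fresh variables in a separate copy of the relevant bag. This gives a formula of polynomial size and the same shape, with $p\le(k+3)L$.

Apply Theorem 1 with $D=k+5$. Then $\lceil p/(D-2)\rceil\le L$, so $1/\varepsilon$ is polynomial in $M$. Take $1/\varepsilon$ independent copies of the model, attaching the root of each to a leaf of the next. The optimum becomes $(Z^*)^{1/\varepsilon}$. It is at least $1$ if a coloring exists, and less than $(1+\varepsilon)^{-1/\varepsilon}\le1/2$ otherwise. □

This answers the question of the introduction already for chains.

**Corollary 1.** *Assume (H3). Then:*

*(a) chains of latent variables with at most three states and binary decisions have no fully polynomial scheme with polynomial memory;*

*(b) no algorithm approximates marginal MAP on paths within a factor of two in time $n^{f(D)}$ and memory $f(D)n^{O(1)}$, for any computable $f$.*

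*Proof.* For (a), apply Theorem 1 with $D=3$ to the path-shaped formula in the preceding proof. Such a scheme would solve List Coloring at pathwidth $k$ in time $M^{O(k)}$ and polynomial memory. For (b), such an algorithm would solve Gap-MAP, and Theorem 5 applies. □

The corollary has two simple variants. First, each latent variable can be encoded by $\lceil\log_2D\rceil$ bits. So (b) also holds for binary models, with treewidth as the parameter.

Second, a factor $\phi(H,X,H')$ of a chain can be made pairwise. Store a copy of $X$ inside $H'$, and tie $X$ to that copy by an equality factor. So (a) also holds at treewidth one, for models shaped like hidden Markov models with six latent states.

## 7. Conclusion

For time and memory together, approximate marginal MAP with messages of $D\ge3$ entries behaves like satisfiability at width proportional to $D\log(1/\varepsilon)$. Under the hypotheses of Section 3, the growing sets of factors in the algorithm of Mauá & de Campos (2012) reflect a requirement of the problem. No algorithm keeps a polynomial convergence rate with polynomial memory, and on trees the price of polynomial memory is a factor $\log n$ in the exponent of the running time.

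Our construction needs two registers, one to hold information while the other is tested. It therefore says nothing about $D=2$, where the problem is still NP-hard. Whether that case has a fully polynomial scheme with polynomial memory remains open, as does the exact constant in Theorem 3.
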